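# A short proof of the error bounds for multi-penalty regularization with component-wise penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumova and Pereverzyev regularized a linear ill-posed equation in Hilbert spaces by a sum of two separately penalized components, and showed that this scheme attains the rates of both corresponding single-penalty methods. We give a short, self-contained proof of their two error bounds. The first holds under a source condition within the qualification of Tikhonov regularization. The second holds under a lower link condition and a source condition for the penalized image of the solution, when the weight of the plain norm penalty is at least one. We obtain it from a single comparison of two values of the functional, with no formula for the minimizer and no splitting of the error into approximation and noise parts. The constants are explicit, and the hypotheses are weaker than the original ones.

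## 1. Introduction

Let $A:X\to Y$ be a bounded injective linear operator with non-closed range between real Hilbert spaces. (For complex spaces, take real parts of inner products below.) We want to approximate the solution $x^\dagger$ of the ill-posed equation $Ax=y$ from data

$$y_\delta=Ax^\dagger+\xi,\qquad \|\xi\|\le\delta. \tag{1}$$

Throughout, $B$ is a densely defined, self-adjoint, strictly positive-definite operator in $X$, so that $B^{-1}$ is bounded.

Two classical methods add either $\alpha\|x\|^2$ or $\beta\|Bx\|^2$ to the misfit $\|Ax-y_\delta\|^2$. The first, the Tikhonov–Phillips method, saturates at the order $\delta^{2/3}$ [3]. The second can be more accurate, but its analysis [10] rests on a link condition

$$\|B^{-s}x\|\le\|Ax\|\le b\|B^{-s}x\|,\qquad x\in X, \tag{2}$$

with $s>0$, which may be hard to check.

Naumova and Pereverzyev [11] therefore proposed to take $x^\delta_{\alpha,\beta}=u+v$, where $(u,v)\in X\times\mathcal D(B)$ minimizes

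$$\Phi(u,v)=\|A(u+v)-y_\delta\|^2+\alpha\|u\|^2+\beta\|Bv\|^2,\qquad \alpha,\beta>0. \tag{3}$$

They established what they call the compensatory property. For $\beta>1$ and small $\alpha$, the scheme obeys the Tikhonov–Phillips error bound whether or not (2) holds [11, theorem 1]. For $\alpha>1$ and small $\beta$, under (2) and a source condition for $Bx^\dagger$, it obeys the error bound of the second method [11, theorem 2]. Later work includes a posteriori parameter choice for multi-penalty schemes [4] and sparsity-promoting versions of (3) [6]. We know of no other proof of the two bounds.

Most of the work in [11] goes into the second bound. The component $v$ is computed explicitly and rewritten through an auxiliary operator depending on $\alpha$. Its error is split into two parts, and each part is estimated in two norms. The four estimates are then combined by interpolation, and $u$ is treated separately. We replace these steps by the inequality $\Phi(u,v)\le\Phi(0,x^\dagger)$. The point is that, for $\alpha\ge1$, the quadratic part of $\Phi$ already controls the single-penalty energy of $v-x^\dagger$, so the components never have to be decoupled.

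Comparing with the exact solution is a standard device; see [3, theorem 10.4] and the theory of variational source conditions [7], which is extended in [5] to several penalties on one unknown. The closest argument to ours is that of Egger and Hofmann [2, lemma 3.3]. They treat a single penalty in a Hilbert scale under a one-sided stability estimate and power-type smoothness, using the interpolation and Young inequalities. Spectral source conditions are converted into variational ones in [1, lemma 2] and [8, proposition A.1]. Our contribution is to apply this approach to (3), in a form where one elementary inequality handles both the source condition and the link condition. For the first bound we keep the idea of [11], which is to perturb the Tikhonov–Phillips method, and only shorten its execution.

The next section proves both bounds, using nothing beyond the spectral theorem. The last section illustrates the second bound by two examples.

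## 2. Convergence rates for the two-component scheme

In the variables $(u,Bv)\in X\times X$, the functional (3) is continuous, coercive and strictly convex, so it has a unique minimizer. We denote it by $(u,v)$ and put

$$e=u+v-x^\dagger,\qquad\text{so that}\qquad A(u+v)-y_\delta=Ae-\xi.$$

An *index function* is a continuous increasing function $f$ on an interval $[0,d]$ with $f(0)=0$. We write $\theta_f(t)=\sqrt t\,f(t)$. Inequality (4) below is the familiar qualification estimate for Tikhonov regularization [9], which is also used in [11].

**Lemma 1.** *Let $f$ be an index function on $[0,d]$ such that $t/f(t)$ is non-decreasing, and let $0<\lambda\le d$. Then*

$$\lambda f(t)\le f(\lambda)(\lambda+t),\qquad 0\le t\le d. \tag{4}$$

*Consequently, if $T$ is a bounded operator from $X$ to a Hilbert space and $\|T\|^2\le d$, then*

$$\lambda\,\|f(T^*T)^{1/2}z\|^2\le f(\lambda)\big(\lambda\|z\|^2+\|Tz\|^2\big),\qquad z\in X. \tag{5}$$

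**Proof.** If $t\le\lambda$, then $f(t)\le f(\lambda)$. If $t>\lambda$, then $\lambda f(t)\le tf(\lambda)$. This proves (4). Integrating (4) against the spectral measure of $T^*T$ at $z$ gives (5). □

### 2.1. Error bound without a link condition

Here we assume only that

$$x^\dagger=\varphi(A^*A)g,\qquad\|g\|\le R, \tag{6}$$

where $\varphi$ is an index function on $[0,\|A\|^2]$ and $t/\varphi(t)$ is non-decreasing.

**Theorem 1.** *Assume (6). For $0<\alpha\le\|A\|^2$ and $\beta\ge1$,*

$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le c_1\Big(R\varphi(\alpha)+\frac{\delta}{\sqrt\alpha}\Big),\qquad c_1=1+\|A\|^2\|B^{-2}\|. \tag{7}$$

*In particular, if $0<\delta\le\theta_\varphi(\|A\|^2)$ and $\alpha=\theta_\varphi^{-1}(\delta)$, then*

$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le c_1(R+1)\,\varphi\big(\theta_\varphi^{-1}(\delta)\big). \tag{8}$$

**Proof.** Differentiating $\Phi$ with respect to $u$ and $Bv$ gives $\alpha u=A^*(\xi-Ae)$ and $\beta Bv=B^{-1}A^*(\xi-Ae)$. Since $u=e+x^\dagger-v$, these equations yield

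$$(\alpha I+A^*A)e=A^*\xi-\alpha x^\dagger+\alpha v,\qquad \beta v=\alpha B^{-2}u.$$

Apply $(\alpha I+A^*A)^{-1}$ to the first one. By (4), (6) and $\sqrt t/(\alpha+t)\le1/\sqrt\alpha$,

$$\|e\|\le\frac\delta{\sqrt\alpha}+R\varphi(\alpha)+\|v\|,\qquad \|v\|\le\|B^{-2}\|\,\alpha\|u\|.$$

Now $\alpha\|u\|^2\le\Phi(u,v)\le\Phi(x^\dagger,0)\le\delta^2+\alpha\|x^\dagger\|^2$, and $\|x^\dagger\|\le R\varphi(\|A\|^2)$. Since $\alpha\le\|A\|^2$ and $t/\varphi(t)$ is non-decreasing,

$$\alpha\|u\|\le\alpha\Big(\frac\delta{\sqrt\alpha}+R\varphi(\|A\|^2)\Big)\le\|A\|^2\Big(\frac\delta{\sqrt\alpha}+R\varphi(\alpha)\Big).$$

This proves (7). For $\alpha=\theta_\varphi^{-1}(\delta)$ we have $\delta/\sqrt\alpha=\varphi(\alpha)$, which gives (8). □

**Remark 1.** The order in (8) is known to be optimal [9]. We recall the usual two-point argument. Let $t>0$ lie in the spectrum of $A^*A$, let $\delta=\theta_\varphi(t)$, and let $0<\rho<\min\{1,R\}$. Take unit vectors $g_n$ whose spectral supports shrink to $t$, and put $x_n=\rho\varphi(A^*A)g_n$. Then $\|x_n\|\to\rho\varphi(t)$ and $\|Ax_n\|\to\rho\delta$. For large $n$, both $x_n$ and $-x_n$ satisfy (6) and are compatible with the data $y_\delta=0$. Hence every method has worst-case error at least $\rho\varphi(\theta_\varphi^{-1}(\delta))$. Such noise levels accumulate at zero, because the range of $A$ is not closed.

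### 2.2. Error bound with a link condition

We need only the left half of (2): for some $s>0$,

$$\|B^{-s}x\|\le\|Ax\|,\qquad x\in X. \tag{9}$$

**Assumption 1.** *The solution belongs to $\mathcal D(B)$, and*

$$Bx^\dagger=\psi(T^*T)g,\qquad\|g\|\le R. \tag{10}$$

*Here $T$ is a bounded operator from $X$ to a Hilbert space with $\|Tz\|\le\|AB^{-1}z\|$ for all $z\in X$. The index function $\psi$ is defined on $[0,d]$, where $d\ge\|T\|^2$, and $\sqrt t/\psi(t)$ is non-decreasing.*

The source condition of [11, theorem 2] is the case

$$T=C_\alpha=(\alpha I+AA^*)^{-1/2}AB^{-1},\qquad\alpha>1,$$

which is admissible because $\|(\alpha I+AA^*)^{-1/2}\|\le1$. The bound below involves neither $T$ nor $g$, so both may depend on $\alpha$, as they do in [11].

**Theorem 2.** *Let (9) and assumption 1 hold. For $\alpha\ge1$ and $0<\beta\le\min\{1,d\}$,*

$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le c_2\Big(R\,\beta^{\frac1{2(1+s)}}\psi(\beta)+\delta\,\beta^{-\frac s{2(1+s)}}\Big),\qquad c_2=4(1+\|A\|^2). \tag{11}$$

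*In particular, if $0<\delta\le\theta_\psi(\min\{1,d\})$ and $\beta=\theta_\psi^{-1}(\delta)$, then*

$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le c_2(R+1)\,\psi\big(\theta_\psi^{-1}(\delta)\big)\big(\theta_\psi^{-1}(\delta)\big)^{\frac1{2(1+s)}}. \tag{12}$$

**Proof.** Put $h=v-x^\dagger$, so that $e=u+h$, and let

$$E^2=\|Ae\|^2+\alpha\|u\|^2+\beta\|Bh\|^2,\qquad\kappa^2=1+\|A\|^2.$$

We have $\|Ah\|\le\|Ae\|+\|A\|\|u\|$. The Cauchy–Schwarz inequality and $\alpha\ge1$ therefore give

$$\|Ah\|^2+\beta\|Bh\|^2\le\kappa^2E^2. \tag{13}$$

Apply (5) twice with $\lambda=\beta$ and $z=Bh$: to the function $\psi^2$ with the operator $T$, and to the function $t^{1/(1+s)}$ with the operator $B^{-1-s}$. Since $\|Tz\|\le\|Ah\|$ and $\|B^{-1-s}z\|=\|B^{-s}h\|\le\|Ah\|$, inequality (13) gives

$$\sqrt\beta\,\|\psi(T^*T)Bh\|\le\kappa\,\psi(\beta)E,\qquad \|h\|\le\kappa\,\beta^{-\frac s{2(1+s)}}E. \tag{14}$$

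Expanding the squares in $\Phi(u,v)\le\Phi(0,x^\dagger)$, and then using (10) and (14), we obtain

$$E^2\le2\langle\xi,Ae\rangle-2\beta\langle Bx^\dagger,Bh\rangle\le2\delta E+2\kappa R\sqrt\beta\,\psi(\beta)E.$$

Thus $E\le2\kappa\big(\delta+R\sqrt\beta\,\psi(\beta)\big)$. Finally, $\|u\|\le E$ and $\beta\le1$, so (14) yields

$$\|e\|\le\|u\|+\|h\|\le2\kappa\,\beta^{-\frac s{2(1+s)}}E\le4\kappa^2\beta^{-\frac s{2(1+s)}}\big(\delta+R\sqrt\beta\,\psi(\beta)\big).$$

This is (11). Substituting $\delta=\sqrt\beta\,\psi(\beta)$ gives (12). □

**Remark 2.** Theorems 1 and 2 contain theorems 1 and 2 of [11]. Several hypotheses made there for the second bound are not needed: the right half of (2), the restriction $s>1/2$, the $\Delta_2$-condition on $\psi$, and the upper bound on $\alpha$. Moreover, [11] assumes (10) with $T=C_\alpha$ uniformly over a range of $\alpha$, and verifies this uniformity when $A$ and $B^{-1}$ share a singular system. Here one representation (10), with any admissible $T$, gives the bound for every $\alpha\ge1$.

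## 3. Examples

Numerical tests of the scheme can be found in [11, section 3]. The two examples below are analytical.

### 3.1. Power-type smoothness without a common singular system

Assume (9), and let $x^\dagger=B^{-\mu}g$ with $\|g\|\le R$ and $1<\mu\le s+2$. Then assumption 1 holds with

$$T=B^{-1-s},\qquad\psi(t)=t^p,\qquad p=\frac{\mu-1}{2(1+s)}\in\Big(0,\frac12\Big].$$

For $0<\delta\le1$, $\alpha\ge1$ and $\beta=\delta^{2(1+s)/(\mu+s)}$, the bound (12) becomes

$$\|x^\dagger-x^\delta_{\alpha,\beta}\|\le c_2(R+1)\,\delta^{\frac\mu{\mu+s}}.$$

This is Natterer's rate for regularization in Hilbert scales, which is of optimal order when both halves of (2) hold [10]. It is better than $\delta^{2/3}$ when $\mu>2s$. No commutation between $A^*A$ and $B$ is required.

### 3.2. Constrained reconstruction

The proof of theorem 2 uses the minimizer only through the inequality $\Phi(u,v)\le\Phi(0,x^\dagger)$. Under the hypotheses of that theorem, (11) and (12) therefore hold for the sum $u+v$ of any pair satisfying this inequality. For instance, if $X$ is an $L^2$ space and $x^\dagger\ge0$, they hold for the minimizer of (3) subject to $u+v\ge0$, to which the resolvent formulas of [11] do not apply.
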